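# Decoupling Instance-Dependent Label Noise: An Example-Wise Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotation errors often vary with the instance being labeled, and it is then hard to see what a classifier trained on noisy labels is optimizing. For the confidence regularized loss of CORES², the main theorem of Cheng et al. (2021) answers this question by splitting the expected loss into three terms. Its proof introduces a covariance for every pair of classes and later eliminates all of them. In this paper, we show that a three-term split already holds on each example, before any expectation is taken. It comes from adding and subtracting one multiple of the clean loss, and its mean is the theorem. The proof needs no auxiliary lemma and covers any number of classes, any noise and any loss. As a supplement, we give a short proof of the accompanying robustness guarantee for a stabilized cross-entropy.

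## 1 Introduction

Large datasets usually contain wrong labels, and difficult instances are mislabeled more often than easy ones. Since a separate noise rate for each instance is hard to estimate, methods that avoid such estimates are attractive. CORES² (Cheng et al., 2021) is one of them. It adds a confidence regularizer to the cross-entropy (CE) loss and uses the trained model to discard corrupted examples.

The analysis of CORES² rests on its main theorem (Theorem 3 there). This theorem writes the expected regularized loss as a clean risk, plus a label-shifted risk, plus a remainder. The original proof takes fourteen displayed equalities. It expands the noisy risk over pairs of classes, separates means from covariances, recombines them, and treats the regularizer in a second calculation.

We split the loss first and average afterwards. Our contributions are: 1) We prove the main theorem in full from a single example-wise identity (Section 3.1 and Appendix B.1). 2) Separately, we prove the robustness guarantee (Theorem 4 there) for a stabilized CE loss, and show that it needs two qualifications (Section 3.2 and Appendix B.2). The first contribution does not use the second.

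**Other related works.** Averaging a loss over the noisy label, given the feature and the clean label, is a standard step (Natarajan et al., 2013; Ghosh et al., 2017). The three terms and their definitions are due to Cheng et al. (2021). The closest other derivation we know is a two-term version without the regularizer (Cheng et al., 2023). Our tools are elementary, and what we add to the main theorem is a shorter proof. Appendix A gives a fuller comparison.

## 2 The Confidence Regularized Loss

Let $X$ be a feature, with clean label $Y$ and noisy label $\widetilde Y$ in $[K]=\{1,\dots,K\}$. Every class has $\mathbb P(Y=i)>0$, so that we may condition on it. Write $\mathbf 1(\cdot)$ for the indicator, and set

$$T_{ij}(X):=\mathbb P(\widetilde Y=j\mid Y=i,X),\qquad T_{jj}:=\mathbb E[T_{jj}(X)\mid Y=j],\qquad p_j:=\mathbb P(\widetilde Y=j).$$

Fix a classifier $f$ and a loss $\ell$, and abbreviate

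$$L_j:=\ell(f(X),j).$$

For the CE loss, $f(X)$ is a probability vector and $L_j=-\ln f_X[j]$. We take each $L_j$ to be integrable. The original proof needs this too, since it subtracts the class-conditional means of $L_j$. Appendix C.1 relaxes the condition.

Let $\hat p_j$ be the frequency of label $j$ in a noisy dataset. The confidence regularizer with weight $\beta>0$ is

$$\ell_{\rm CR}(f(X)):=-\beta\sum_{j\in[K]}\hat p_jL_j .$$

**What is being averaged?** As in the original proof, expectations run over both the example $(X,Y,\widetilde Y)$ and an independent dataset from the same noisy distribution. Therefore

$$\mathbb E[\hat p_j\mid X,Y]=p_j. \tag{1}$$

The population regularizer, with $\hat p_j=p_j$, also satisfies (1) and is covered as well. Appendix C.1 treats an example that belongs to the dataset.

## 3 Theoretical Guarantees

### 3.1 Decoupling the Regularized Loss

Following Cheng et al. (2021), define

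$$\underline T:=\min_j T_{jj},\qquad \Delta_j:=T_{jj}-\underline T,\qquad \bar\Delta:=\sum_j\Delta_j\,\mathbb P(Y=j),$$

$$U_{ij}(X):=T_{ij}(X)-T_{jj}\,\mathbf 1(i=j).$$

The label-shifted risk is

$$\mathbb E_{\mathcal D_\Delta}[L_Y]:=\sum_j\frac{\Delta_j\,\mathbb P(Y=j)}{\bar\Delta}\,\mathbb E[L_j\mid Y=j]$$

when $\bar\Delta>0$, and is $0$ otherwise.

**Theorem 1 (Main Theorem; Theorem 3 of Cheng et al., 2021).** *For every noise transition matrix $T(X)$,*

$$
\begin{aligned}
\mathbb E\big[L_{\widetilde Y}+\ell_{\rm CR}(f(X))\big]
={}&\overbrace{\underline T\cdot\mathbb E[L_Y]}^{\text{Term-1}}
+\overbrace{\bar\Delta\cdot\mathbb E_{\mathcal D_\Delta}[L_Y]}^{\text{Term-2}}\\
&+\underbrace{\sum_{j\in[K]}\sum_{i\in[K]}\mathbb P(Y=i)\,\mathbb E\big[(U_{ij}(X)-\beta p_j)L_j\mid Y=i\big]}_{\text{Term-3}} .
\end{aligned}\tag{2}
$$

The proof is in Appendix B.1. The idea is that an example of class $j$ keeps its label with average probability $T_{jj}$, so we set aside that fraction of its clean loss. **Term-1** is the part of this amount that all classes share, **Term-2** is the rest of it, and **Term-3** is what remains of the regularized loss.

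### 3.2 Robustness and the Sample Sieve

The robustness argument of Cheng et al. (2021) charges a finite loss for a confident mistake. To make this precise, in this subsection we fix $\varepsilon>0$ and use the stabilized CE loss

$$\ell(f(x),j)=-\ln\frac{f_x[j]+\varepsilon}{1+\varepsilon} \tag{3}$$

in both the data term and the regularizer. Their experiments make the same shift inside the regularizer, and the denominator only adds a constant. We take $K\ge2$ and let $f$ range over all measurable maps into the probability simplex. We keep their two assumptions.

**Assumption 1.** *The clean label $Y$ is a function of $X$, that is, it equals the Bayes optimal label.*

**Assumption 2.** *$T_{ii}(X)>T_{ij}(X)$ whenever $i\ne j$.*

Write $R(f):=\mathbb E[L_Y]$ for the clean risk and $\widetilde R(f)$ for the left side of (2).

**Theorem 2 (Robustness).** *Use the loss (3). Suppose that Assumptions 1 and 2 hold and that*

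$$\sup_{i,j,x}\frac{U_{ij}(x)}{p_j}\ \le\ \beta\ \le\ \inf_{i,j,x:\ p_i>p_j}\frac{T_{ii}(x)-T_{ij}(x)}{p_i-p_j}, \tag{4}$$

*where an empty infimum is $+\infty$. Then every minimizer of $R$ minimizes $\widetilde R$. If the right inequality in (4) is strict, the two risks have the same minimizers.*

The proof is in Appendix B.2. Appendix C.2 shows that neither the stabilization nor the strict inequality can be dropped.

The sample sieve keeps $(x,\tilde y)$ when $\ell(f(x),\tilde y)<\frac1K\sum_j\ell(f(x),j)$. A minimizer of $R$ almost surely has loss $0$ on the clean label and one common positive loss on all other labels. With this classifier, the sieve keeps exactly the clean examples.

## 4 Conclusions

The decoupling theorem of CORES² is the mean of an identity that holds on every example. Covariances and properties of the logarithm play no part in it. The form of the loss matters only for robustness, where one product inequality suffices. Both results concern expected risks, and we make no claim about training on finite samples.

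# Appendix

Section A compares our arguments with earlier ones. Section B proves the two theorems, and Section C examines their hypotheses.

## A More on Related Works

**Decoupling.** The confidence regularizer grew out of peer loss (Liu and Guo, 2020). Zhu et al. (2021) decouple peer loss under instance-dependent noise and retain the covariances, which their algorithm estimates. Wei et al. (2022) write a label-smoothed risk as a clean risk plus two bias terms, for binary class-dependent noise.

In proving their Lemma 1, Cheng et al. (2023) regroup class-conditional sums to extract a multiple of the clean risk. Their multiplier is the least value of $T_{ii}(X)$ over all classes and features. This is close in spirit to our proof, but their identity has neither Term-2 nor the regularizer.

**Robustness.** Our proof of Theorem 2 follows the pattern of Ghosh et al. (2017), who treat losses whose sum over the labels is constant. Zhang and Sabuncu (2018) replace that constant by bounds, as we do. The principle that the label with the largest weight should win is formulated by Zhou et al. (2021) for nonnegative weights. Here the weights of the wrong labels are nonpositive.

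## B Proofs of the Theorems

### B.1 Proof of Theorem 1

Add and subtract $T_{YY}L_Y=(\underline T+\Delta_Y)L_Y$. On every example this gives

$$L_{\widetilde Y}+\ell_{\rm CR}(f(X))=\underline T\,L_Y+\Delta_YL_Y+\sum_j\big[\mathbf 1(\widetilde Y=j)-T_{jj}\mathbf 1(Y=j)-\beta\hat p_j\big]L_j. \tag{5}$$

Now take the mean of each of the three summands.

- The first has mean Term-1.
- The second has mean $\sum_j\Delta_j\mathbb P(Y=j)\,\mathbb E[L_j\mid Y=j]$, which is Term-2. (If $\bar\Delta=0$, every $\Delta_j$ is $0$ and both vanish.)
- Given $(X,Y)$, the value $L_j$ is fixed and the bracket has mean $U_{Yj}(X)-\beta p_j$, by (1) and the definitions of $T$ and $U$. So the third has mean Term-3. ∎

### B.2 Proof of Theorem 2

Put $M:=\ln(1+1/\varepsilon)$, so that $0\le L_j\le M$. By Assumption 1, there is a classifier $f^*$ that puts all its mass on $Y$. Its loss is $0$ on $Y$ and $M$ on every other label. Hence the minimizers of $R$ are exactly the classifiers equal to $f^*$ almost surely.

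Expanding the product below gives

$$\sum_j(M-L_j)=\ln\prod_j\Big(1+\frac{f_X[j]}{\varepsilon}\Big)\ge\ln\Big(1+\frac1\varepsilon\Big)=M.$$

Equivalently,

$$\sum_{j\ne Y}(M-L_j)\ge L_Y. \tag{6}$$

Let $w_j:=T_{Yj}(X)-\beta p_j$ and $m:=\max_{j\ne Y}w_j$. Conditioning on $(X,Y)$ gives $\widetilde R(f)=\mathbb E\sum_jw_jL_j$. The left inequality in (4) gives $m\le0$, so $-w_j\ge-m\ge0$ for $j\ne Y$. By (6),

$$\widetilde R(f)-\widetilde R(f^*)=\mathbb E\Big[w_YL_Y+\sum_{j\ne Y}(-w_j)(M-L_j)\Big]\ \ge\ \mathbb E\big[(w_Y-m)L_Y\big]. \tag{7}$$

For $j\neq Y$,

$$w_Y-w_j=T_{YY}(X)-T_{Yj}(X)-\beta(p_Y-p_j).$$

If $p_Y\le p_j$, this is positive by Assumption 2. Otherwise it is nonnegative by the right inequality in (4). Thus $w_Y\ge m$, and (7) shows that $f^*$ minimizes $\widetilde R$.

If the right inequality in (4) is strict, then $w_Y>m$. By (7), any minimizer of $\widetilde R$ then has $L_Y=0$ almost surely, so it minimizes $R$. ∎

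## C Further Justifications

### C.1 The Conventions in Theorem 1

**Infinite expectations.** Suppose that the $L_j$ are real-valued but not necessarily integrable. Given $(X,Y)$, the pair $(\widetilde Y,\hat p)$ takes finitely many values. The conditional mean of (5) is therefore still

$$\underline TL_Y+\Delta_YL_Y+\sum_j(U_{Yj}(X)-\beta p_j)L_j.$$

By the tower property and additivity, (2) holds whenever both of its sides are defined in $[-\infty,\infty]$, with $0\cdot\infty=0$.

**An example inside the dataset.** Keep $f$ fixed, and let $(X,\widetilde Y)$ be one of the $N$ i.i.d. examples that define $\hat p$. Then (1) becomes

$$\mathbb E[\hat p_j\mid X,Y]=p_j+\frac{T_{Yj}(X)-p_j}{N}.$$

Identity (5) is unchanged, and its mean is (2) with the extra term

$$-\frac\beta N\,\mathbb E\Big[L_{\widetilde Y}-\sum_jp_jL_j\Big]$$

on the right. This term need not vanish, which is why (2) is read with an independent dataset or with the population prior.

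### C.2 The Qualifications in Theorem 2

Let $X=Y=\widetilde Y\in\{1,2\}$ with $(p_1,p_2)=(3/4,1/4)$. Both assumptions hold, and (4) reads $0\le\beta\le2$. A constant prediction $q$ has

$$\widetilde R(q)=(1-\beta)\sum_jp_j\,\ell(q,j).$$

**Stabilization.** Take the ordinary CE loss, $\beta=3/2$ and $q=(t,1-t)$. Then $\widetilde R(q)\to-\infty$ as $t\to0$, while $R(q)\to+\infty$. So a minimizing sequence for $\widetilde R$ can be arbitrarily bad for $R$.

**Strictness.** Take the loss (3) and $\beta=2$. Then

$$\widetilde R(f^*)=-2\beta p_1p_2M=-\tfrac34M.$$

The constant prediction $(0,1)$ also has regularized risk $-\tfrac34M$. It therefore minimizes $\widetilde R$, although it is wrong with probability $3/4$.
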